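# The Degree of Instability of Slope-Compensated Current-Mode Control: Sharp Bounds Under Repeating Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how many operating points can lose global stability when slope compensation falls short of the criterion that protects all of them. We consider peak current-mode control with linear inductor ramps, an ideal latched comparator, and absolutely continuous interference that repeats every cycle. The steady-state on time is swept with the interference, the compensated slope $m$, and the interference-free loop gain $\kappa\in(0,2)$ held fixed. The on times that are not globally stable have measure at most $C(\kappa)V/m$, where $V$ is the downward variation of the interference. The best constant $C(\kappa)$ is the sharp Tauberian constant of the centered Hardy–Littlewood maximal operator at level $1-\kappa/2$. We prove that $C(\kappa)=1+\kappa$ for $\kappa\le1/3$ and that this formula fails for every $\kappa>1/2$. For $\kappa>1/3$ we obtain bounds, and the exact asymptotics as $\kappa\to2$.

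## I. Introduction

Interference on the current sensor can drive a current-mode converter into subharmonic oscillation. Cui and Avestruz [1], [2] showed that slope compensation counters this effect. In their criterion, a constant off-time loop is globally stable if the Lipschitz constant of the interference is below $m_1/2+m_s$, where $m_1$ is the inductor slope and $m_s$ is the compensation slope. Related sufficient conditions for slow comparators are given in [3].

One short, steep edge in the interference violates this criterion, after which it certifies no operating point. For a different defect, [2] proposes a graded measure: the *degree of discontinuity* is the Lebesgue measure of the unreachable points of the static mapping. We ask the corresponding question about the dynamical mapping. **How large can the set of operating points without global stability be?** We call its measure the *degree of instability*.

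The answer has three parts: (i) a global stability test for a single operating point; (ii) an identification of the worst case with an extremal problem for the centered maximal operator; and (iii) the solution of that problem for strong compensation.

The closest earlier work on (iii) is in harmonic analysis. Melas [4] found the best weak-type constant of the centered maximal operator on the line, which governs its Tauberian constant at levels near zero. At levels $\rho$ near one, Solyanik [5] showed that the Tauberian constant exceeds one by a quantity of order $1/\rho-1$; see also Hagelstein and Parissis [6]. We obtain the exact value $3-2\rho$ for $5/6\le\rho<1$. We are not aware of an earlier exact value at any level in $(0,1)$.

Section II presents the model and the theorems. Section III evaluates the bounds for the converter parameters of [2], and Section IV concludes. The proofs are in the appendices.

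## II. Degree of Instability Under Slope Compensation

### A. Model of the Current Control Loop

The converter is in continuous conduction, with rising slope $m_1$ and falling slope $m_2$. Its on time is confined to a bounded window $[T_{\min},T_{\max}]$. The interference $w$ is absolutely continuous on this window and is the same in every cycle. The compensated sensor ramp and its running maximum are

$$f(t)=mt+w(t),\qquad m=m_1+m_s,\qquad \bar f(t)=\max_{[T_{\min},\,t]}f .$$

Let $x[n]$ be the current command minus the valley current. Under first-event triggering with latching [1], $t_{\rm on}(x)$ is the first time in the window at which $f\ge x$, or $T_{\max}$ if there is none. The dynamical mapping is

$$x[n+1]=F(x[n]),\qquad F(x)=x-m_0\,\big(t_{\rm on}(x)-T\big).\tag{1}$$

For constant off-time control, $m_0=m_1$ and $T=m_2T_{\rm off}/m_1$. For fixed-frequency control with period $T_s$, $m_0=m_1+m_2$ and $T=m_2T_s/m_0$.

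The *operating point* is the steady-state on time $T$. We vary it with $m$, $m_0$, and $w$ fixed. Examples are a sweep of $T_{\rm off}$ or $m_2$ in constant off-time control, and a sweep of the output voltage of a fixed-frequency buck converter whose slope generator keeps $m$ constant. Define

$$\kappa=\frac{m_0}{m},\qquad \rho=1-\frac{\kappa}{2},\qquad V=\int_{T_{\min}}^{T_{\max}}\max(-w',0)\,dt .$$

Without interference, the closed-loop pole is $1-\kappa$. We assume $0<\kappa<2$ throughout.

**Definition 1.** Let $\mathcal U$ be the set of $T\in(T_{\min},T_{\max})$ for which (1) has no globally asymptotically stable equilibrium. The *degree of instability* is its Lebesgue outer measure $|\mathcal U|$.

### B. Stability of a Single Operating Point

Volt-second balance forces the on times of a period-two orbit to be symmetric about $T$. This suggests testing the symmetric chords of the ramp:

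$$\bar f(T+h)-\bar f(T-h)>m_0h\quad\text{for all }0<h\le h_T,\tag{2}$$

where $h_T=\min(T-T_{\min},\,T_{\max}-T)$.

**Theorem 1.** If (2) holds and $T$ is not an endpoint of a maximal nondegenerate interval on which $\bar f$ is constant, then $T\notin\mathcal U$. If $f$ is strictly increasing and (2) fails, then (1) has an orbit of period two, so $T\in\mathcal U$.

This is a form of Coppel's principle [7] that every orbit of a continuous interval map converges when there is no orbit of period two. Appendix A gives a direct proof, because $F$ may be discontinuous.

### C. Worst-Case Degree of Instability

Condition (2) concerns averages of the slope over intervals centered at $T$. The relevant operator is therefore

$$M\varphi(y)=\sup_{h>0}\frac1{2h}\int_{y-h}^{y+h}\varphi .$$

Define

$$C(\kappa)=\sup_\varphi\frac{|\{M\varphi>\rho\}|}{\int\varphi},\tag{3}$$

where $\varphi$ ranges over compactly supported measurable functions with $0\le\varphi\le1$ and positive integral. Indicator functions give the same supremum, by the approximation in Appendix D. Thus $C(\kappa)$ is the sharp Tauberian constant of [6] at level $\rho$.

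**Theorem 2.** In the model of Section II-A,

$$|\mathcal U|\le C(\kappa)\,\frac Vm .\tag{4}$$

For every window and every $\kappa\in(0,2)$, no smaller constant is valid. This remains true if $w$ must be a zero-mean trigonometric polynomial, with no prescribed frequency limit, and $f$ must be strictly increasing.

The next theorem evaluates the constant. Part (a) is the main result. Part (d) follows from a standard covering argument and the theorem of Melas. Write $c_M=(11+\sqrt{61})/12\approx1.5675$.

**Theorem 3.**

(a) If $0<\kappa\le1/3$, then $C(\kappa)=1+\kappa$.

(b) If $1/3<\kappa\le1/2$, then $1+\kappa\le C(\kappa)\le1+\dfrac{2\kappa}{3(1-\kappa)}$.

(c) If $1/2<\kappa<2$, then $C(\kappa)>1+\kappa$. Moreover, $C(1)\ge9/4$.

(d) If $0<\kappa<2$, then $C(\kappa)\le\dfrac{\min(2+\kappa,\,2c_M)}{2-\kappa}$. As $\kappa\to2$, $(1-\kappa/2)\,C(\kappa)\to c_M$.

Substituting into (4) gives two design formulas.

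**Corollary 1.** In the model of Section II-A, constant off-time control with $m_s\ge2m_1$ satisfies

$$|\mathcal U|\le\frac{2m_1+m_s}{(m_1+m_s)^2}\,V,$$

and the coefficient is best possible for each such $m_s$. For both types of control and every $\kappa\in(0,2)$,

$$|\mathcal U|\le\frac{11+\sqrt{61}}{12}\cdot\frac{V}{m-m_0/2},$$

and no smaller numerical constant holds for all these $\kappa$.

### D. Worst-Case Interference

Two simpler sets obey smaller bounds. The unreachable on times have measure at most $V/m$ (Appendix B). The on times that fail the small-signal test $w'(T)>-(m-m_0/2)$ have measure at most $V/(m-m_0/2)$, by Markov's inequality. For every $\kappa\le1$, Theorem 3 shows that the degree of instability can exceed both bounds.

For $\kappa\le1/3$, the worst case is approached by a descending staircase. The interference nearly cancels the ramp for a time $\Delta$, stays constant for slightly less than $\kappa\Delta$, and repeats. An operating point inside a constant segment has exactly the interference-free pole $1-\kappa$. It nevertheless has a coexisting period-two orbit, because a symmetric chord reaches the descents on both sides.

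## III. Design Example

The prototype in [2] is a constant on-time buck converter with a 2 V output and a 240 nH inductor. Reversing the sign of the current turns valley control into (1). Then $T$ is the off time, $V$ is the upward variation of the interference, and $m_0=8.33$ A/µs.

Table I evaluates the bounds at the three compensation slopes tested in [2]. The entries are computed from the ideal model and are not measurements.

**Table I.** Measure of affected off times per ampere of variation (ns/A)

| $m_s$ (A/µs) | $\kappa$ | Unreachable, at most | Small-signal test fails, at most | Worst-case degree of instability |
|---|---|---|---|---|
| 0 | 1 | 120 | 240 | 270 to 360 |
| 10 | 0.455 | 54.6 | 70.6 | 79.3 to 84.9 |
| 20 | 0.294 | 35.3 | 41.4 | 45.7 |

At 20 A/µs, each ampere of variation removes global stability from at most 45.7 ns of the off-time range, however steep the interference is.

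## IV. Conclusion

For repeating interference, total downward variation limits how many operating points lose global stability. The best bound is the Tauberian constant of the centered maximal operator, which we determined for $\kappa\le1/3$. We have not determined it for $1/3<\kappa<2$. In particular, whether the formula $1+\kappa$ persists up to $\kappa=1/2$ remains open.

## Appendix A: Proof of Theorem 1

Under the first hypothesis, $\bar f(t)-\bar f(T)$ has the sign of $t-T$. Subtract a constant from $f$ and $x$ so that $\bar f(T)=0$. Then $t_{\rm on}(x)-T$ is bounded, nondecreasing, continuous at $0$, and has the sign of $x$.

*Claim.* There are no $y<0<x$ and sequences $x_j\to x$, $y_j\to y$ with $\lim F(x_j)\le y$ and $\lim F(y_j)\ge x$.

Suppose there are, and put $h=(x-y)/m_0$. By (1), $\lim t_{\rm on}(x_j)\ge T+h$ and $\lim t_{\rm on}(y_j)\le T-h$. In particular, $h\le h_T$. For large $j$ we have $t_{\rm on}(x_j)>T_{\min}$ and $t_{\rm on}(y_j)<T_{\max}$, so

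$$\bar f(t_{\rm on}(x_j))\le x_j,\qquad \bar f(t_{\rm on}(y_j))\ge y_j .$$

Taking limits gives $\bar f(T+h)-\bar f(T-h)\le m_0h$, contrary to (2).

*Attraction.* Every step is bounded and directed toward $0$, so every orbit is bounded. An orbit that eventually keeps its sign is eventually monotone. Its limit is $0$, since the step size is bounded below away from $0$.

Now consider an orbit that changes sign infinitely often. Suppose its upper limit $\overline x$ is positive; the case of a negative lower limit $\underline x$ is symmetric. Each run of positive terms decreases, so a subsequence of negative terms satisfies $y_j\to y$ and $F(y_j)\to\overline x$. Continuity at $0$ gives $\underline x\le y<0$. In the same way, a subsequence of positive terms satisfies $x_j\to x\in(0,\overline x]$ and $F(x_j)\to\underline x$. This contradicts the claim.

*Lyapunov stability.* Given $\epsilon>0$, choose $\eta\in(0,\epsilon]$ with $F\le\epsilon$ on $[-\eta,0]$. The interval

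$$N=[-\eta,\epsilon]\cup\bigcup_{0\le x\le\epsilon}[F(x),\epsilon]$$

shrinks to $0$ with $\epsilon$ and contains $F([0,\epsilon])$. If $y\in N$ is negative, then $y<F(y)\le\epsilon$, either by the choice of $\eta$ or by the claim with constant sequences. Hence $N$ is invariant.

*Converse.* Let $f$ be strictly increasing and let (2) fail. If equality holds for some $h$, then $F$ exchanges $f(T-h)$ and $f(T+h)$. Otherwise, continuity gives the reverse strict inequality at $h=h_T$. If $T-h=T_{\min}$, then $F$ exchanges $f(T+h)$ and $f(T+h)-m_0h$. If $T+h=T_{\max}$, it exchanges $f(T-h)$ and $f(T-h)+m_0h$. ∎

## Appendix B: Proof of Theorem 2

We use two observations about (3).

**(O1)** Suppose each point of a set $S$ is the center of an interval on which $\varphi$ has average at least $\rho$, and all these intervals lie in a bounded interval $W$. Then $|S|\le C(\kappa)\int\varphi$. To see this, apply (3) to $\varphi+\eta(1-\varphi)\mathbf 1_W$ and let $\eta\downarrow0$.

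**(O2)** The set $\{M\varphi>\rho\}$ is open. If $K$ is a compact subset, compactness gives $\eta>0$ and finitely many radii such that each $y\in K$ satisfies, for one of those radii,

$$\int_{y-h}^{y+h}\varphi\ge(2-\kappa)h+\eta .\tag{5}$$

*Upper bound.* The function $\bar f$ is nondecreasing and absolutely continuous. Put $\varphi=\max(1-\bar f'/m,0)$ on the window and $\varphi=0$ elsewhere, so $0\le\varphi\le1$. We bound its integral by F. Riesz's rising-sun argument.

Almost everywhere on $\{\bar f=f\}$ we have $m\varphi=\max(-w',0)$. On a component of $\{\bar f>f\}$ with endpoints $c<d$, we have $\varphi=1$ and $f(d)\le f(c)$. Therefore

$$m\int_c^d\varphi\le w(c)-w(d)\le\int_c^d\max(-w',0).$$

Hence $\int\varphi\le V/m$. This also bounds the unreachable on times, since $\varphi=1$ almost everywhere on them.

By Theorem 1, all but countably many $T\in\mathcal U$ violate (2) for some $h$. For that $h$, we have $\int_{T-h}^{T+h}\varphi\ge2h-\kappa h$. Now (O1) gives (4).

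*Sharpness.* Take any $\varphi$ in (3) and a compact $K\subset\{M\varphi>\rho\}$. An affine change of time preserves $|K|/\int\varphi$. We may therefore assume that the support of $\varphi$ and the intervals in (5) lie inside the window. After mollifying $\varphi$, (5) still holds with a smaller $\eta$. Put

$$w(t)=-m(1-\epsilon)\int_{T_{\min}}^t\varphi .$$

Then $f'\ge\epsilon m$ and $V\le m\int\varphi$. For small $\epsilon>0$, (5) shows that (2) fails with a uniform margin at every point of $K$. Theorem 1 gives $K\subset\mathcal U$, so $m|\mathcal U|/V$ can approach $C(\kappa)$.

Finally, extend $w$ to a smooth periodic function of mean zero and approximate it in $C^1$ by its Fourier sums. The strict inequalities persist, and the downward variations on the window converge. ∎

## Appendix C: A Covering Inequality

**Proposition 1.** Let $G\subset[0,L]$ be a finite union of open intervals, and write $\nu[s,t]=3\,|G\cap[s,t]|$. Suppose each $y\in G$ has a radius $h>0$ with

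$$[y-h,y+h]\subset[0,L],\qquad \nu[y-h,y+h]\le h .$$

Then $4|G|\le L$.

*Proof.* We may assume $L>0$. Put $Z(t)=t-\nu[0,t]$. Its slope is $-2$ on $G$ and $+1$ off the closure of $G$. Call a closed interval $[s,t]\subset[0,L]$ *sparse* if

$$Z(t)-Z(s)\ge\nu[s,t]\qquad\text{and}\qquad Z(s)\le Z\le Z(t)\ \text{ on }[s,t].$$

Degenerate intervals are allowed, so the sparse intervals form a compact family.

**Step 1: Centered intervals.** For $y\in G$, take the least admissible radius $h$ and write $I_y=[y^-,y^+]=[y-h,y+h]$. Then $\nu(I_y)=h$, which gives

$$Z(y^+)-Z(y)=\nu[y^-,y]>0,\qquad Z(y)-Z(y^-)=\nu[y,y^+]>0.\tag{6}$$

By minimality, $\nu[y-r,y+r]\ge r$ for $r\le h$. So an initial or final segment of $I_y$ of length $u\le h$ has $\nu$-mass at most $u$. The same holds for $u>h$, because the total mass is $h$. Together with (6), this shows that $I_y$ is sparse.

Since $Z$ decreases on each component of $G$, (6) shows that $I_y$ contains the component of $y$. Closed intervals disjoint from $G$ are also sparse. Hence finitely many sparse intervals cover $[0,L]$.

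**Step 2: Greedy covers from both ends.** Let $n$ be the least size of such a cover. For $1\le k\le n$, let $t_k$ be the largest number such that $k$ sparse intervals cover $[0,t_k]$. Let $s_k$ be the smallest number such that $n+1-k$ sparse intervals cover $[s_k,L]$. Put $t_0=0$ and $s_{n+1}=L$. Then

$$t_{k-1}<s_{k+1}\le t_k\qquad(1\le k\le n).$$

The first inequality holds because $n-1$ intervals cannot cover $[0,L]$. The second follows by splitting an ordered minimal cover after its $k$th interval.

Thus $[0,L]$ is tiled, in order, by $O_0,J_1,O_1,\dots,J_n,O_n$, where

$$J_k=[t_{k-1},s_{k+1}],\qquad O_k=[s_{k+1},t_k].$$

Here $O_0=\{0\}$ and $O_n=\{L\}$. The tiling has three properties.

- **(P1)** Every sparse interval containing $J_k$ lies in $[s_k,t_k]$. This follows from the extremality of $s_k$ and $t_k$.
- **(P2)** Some sparse interval containing $J_k$ ends at $t_k$, and some such interval starts at $s_k$. Indeed, in a cover of $[0,t_k]$ by $k$ sparse intervals, one ends at $t_k$. The others cover everything to its left, so it starts no later than $t_{k-1}$. The second assertion is symmetric.
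- **(P3)** On $O_k$ we have $Z(s_{k+1})\le Z\le Z(t_k)$. For $0<k<n$, apply (P2) to $J_k$ and $J_{k+1}$.

**Step 3: Reduction to one tile.** Put $v_k=\tfrac12\big(Z(s_{k+1})+Z(t_k)\big)$. Let $a_k\le b_k$ be the first and last points of $O_k$ at which $Z=v_k$. Define

$$\theta_k^+=\max_{[a_k,b_k]}Z-v_k,\qquad \theta_k^-=v_k-\min_{[a_k,b_k]}Z .$$

Then

$$Z\le v_k+\theta_k^+\ \text{ on }[s_{k+1},b_k],\qquad Z\ge v_k-\theta_k^-\ \text{ on }[a_k,t_k].\tag{7}$$

The total decrease of $Z$ on $[a_k,b_k]$ is $\frac23\nu[a_k,b_k]$, and $Z(a_k)=Z(b_k)$. Hence $\theta_k^++\theta_k^-\le\nu[a_k,b_k]$.

We will prove that, for $1\le k\le n$,

$$3(v_k-v_{k-1})\ge\nu[a_{k-1},b_k]-\theta_{k-1}^--\theta_k^+ .\tag{8}$$

When (8) is summed over $k$, each $[a_k,b_k]$ with $0<k<n$ is counted twice, and its second copy pays for $\theta_k^++\theta_k^-$. The result is $3Z(L)\ge\nu[0,L]$, which is $L\ge4|G|$.

To prove (8), fix $k$ and rename the points $s_k,a_{k-1},t_{k-1},s_{k+1},b_k,t_k$ as

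$$s\le a\le p<q\le b\le t .$$

Put

$$\alpha=\nu[a,p],\qquad\gamma=\nu[p,q],\qquad\beta=\nu[q,b],\qquad\mu=\alpha+\gamma+\beta,$$

$$j=q-p,\qquad\theta=\theta_{k-1}^-+\theta_k^+,\qquad D=Z(t)-Z(s),\qquad d=v_k-v_{k-1}.$$

Since $Z(q)-Z(p)=j-\gamma$, we have

$$2d=D+j-\gamma .\tag{9}$$

The goal is $3d\ge\mu-\theta$. Let $[s,t']$ and $[s',t]$ be the intervals in (P2).

**Step 4: Neither interval contains $[a,b]$.** Then $q\le t'<b$ and $a<s'\le p$. Sparseness and (7) give

$$v_k+\theta_k^+-Z(s)\ge\alpha+\gamma,\qquad Z(t)-v_{k-1}+\theta_{k-1}^-\ge\gamma+\beta .$$

Adding gives $d+D+\theta\ge\mu+\gamma$. By (9), $3d\ge\mu-\theta+j$, which suffices.

**Step 5: One of the intervals contains $[a,b]$.** Sparseness, (P1), and (P3) give $D\ge\mu$. Suppose that $3d<\mu-\theta$, and put

$$\xi=2\gamma-3j,\qquad\sigma=\alpha+\beta+2\theta .$$

From (9) and $\gamma\le3j$ we obtain

$$0\le3(D-\mu)<\xi-\sigma,\qquad 0\le\sigma<\xi\le\gamma .\tag{10}$$

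Let $Y$ be the set of $y\in G\cap[p,q]$ such that $Z>Z(y)$ on $[p,y)$ and $Z<Z(y)$ on $(y,q]$. We estimate $|Y|$ in two ways.

*Lower bound.* Across $[p,q]$, the function $Z$ drops by $\gamma-j>0$. It is 2-Lipschitz, so the first-passage times of the intermediate levels have measure at least $(\gamma-j)/2$. So do the last-passage times. Apart from finitely many points, both sets lie in $G\cap[p,q]$, whose measure is $\gamma/3$, and their intersection lies in $Y$. Therefore

$$|Y|\ge\gamma-j-\gamma/3=\xi/3.\tag{11}$$

*Upper bound.* For $y\in Y$, (6) forces $y^-<p$ and $y^+>q$. By (P1), $y^-\in O_{k-1}$ and $y^+\in O_k$. Put $u=Z(p)+y-p$, which is a translate of $y$. Then (6) becomes

$$Z(y^+)=u+\nu[y^-,p],\qquad Z(y^-)=u-\gamma-\nu[q,y^+].\tag{12}$$

By (P3), $Z(s)+\gamma\le u\le Z(t)$. Since $p\le y\le q$, also $Z(p)\le u\le Z(q)+\gamma$. Averaging these bounds gives

$$v_{k-1}+\gamma/2\le u\le v_k+\gamma/2 .\tag{13}$$

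Each $y\in Y$ belongs to at least one of three classes.

1. If $I_y\supset[a,b]$, then (12) and (P3) give $Z(s)+\gamma+\beta\le u\le Z(t)-\alpha$. These points have measure at most $D-\mu<(\xi-\sigma)/3$.
2. If $y^+<b$, then (7) and (12) give $u\le v_k+\theta_k^+$. By (13), these points have measure at most $\max(d+\theta-\gamma/2,\,0)$.
3. If $y^->a$, then (7) and (12) give $u\ge v_{k-1}-\theta_{k-1}^-+\gamma$. By (13), the bound of class 2 holds again.

The assumption $3d<\mu-\theta$ and (10) give

$$3(d+\theta-\gamma/2)<\sigma-\gamma/2\le\sigma/2 .$$

So classes 2 and 3 each have measure at most $\sigma/6$. Hence $|Y|<\xi/3$, contradicting (11). This proves (8). ∎

## Appendix D: Proof of Theorem 3

*Upper bounds in (a) and (b).* Let $\kappa\le1/2$. Take $\varphi$ as in (3), and a finite union $K$ of compact intervals in $\{M\varphi>\rho\}$. Choose $\eta$ by (O2).

Divide the line into cells of length $\eta/3$. In each cell choose an interval whose length is the integral of $\varphi$ over that cell, discarding those of length zero. Their union $E$ is a finite union of intervals with $|E|=\int\varphi$. On any interval, the integrals of $\mathbf 1_E$ and $\varphi$ differ by less than $\eta$. Thus every $y\in K$ has a radius $h$ with

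$$\big|[y-h,y+h]\setminus E\big|<\kappa h .$$

Let $G_0$ be the interior of $K\setminus E$. We now collapse the rest of the line, in the spirit of the reduction to connected level sets in [4], and rescale $E$. Put

$$c=\max\Big(3\kappa,\frac{2\kappa}{1-\kappa}\Big),\qquad\pi(t)=|G_0\cap(-\infty,t]|+c\,|E\cap(-\infty,t]| .$$

Set $G=\pi(G_0)$ and $L=|G_0|+c|E|$.

Fix $y\in G_0$ and its radius $h$. In the left and right halves of $[y-h,y+h]$, let $\lambda_-$ and $\lambda_+$ be the measures of $G_0$. Let $\ell_-\ge\lambda_-$ and $\ell_+\ge\lambda_+$ be the measures of the complement of $E$. Since $\ell_-+\ell_+\le\kappa h$, the image of the left half has length

$$c(h-\ell_-)+\lambda_-\ \ge\ \frac c\kappa\,\ell_++\frac{c(1-\kappa)}\kappa\,\ell_-+\lambda_-\ \ge\ 3(\lambda_-+\lambda_+).$$

The same holds for the right half. The radius $3(\lambda_-+\lambda_+)$ at $\pi(y)$ therefore satisfies the hypothesis of Proposition 1. Hence $3|G_0|\le c|E|$ and

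$$|K|\le(1+c/3)\int\varphi .$$

Exhausting the open set $\{M\varphi>\rho\}$ gives $C(\kappa)\le1+c/3$. These are the upper bounds in (a) and (b).

*Lower bounds in (a) and (b).* Let $E$ consist of $N$ unit intervals separated by gaps of length $\kappa$. An interval of radius $1$ centered in a gap meets the complement of $E$ in measure at most $\kappa$. At interior points of $E$, use a small radius. By (O1), $N+(N-1)\kappa\le C(\kappa)N$. Let $N\to\infty$.

*Part (c).* We perturb the equally spaced example, much as Aldaz [8] did for point masses. Split each unit interval into two halves by inserting a short gap of length $\delta\le\kappa/2$. This forms a cluster of length $\ell=1+\delta$. Separate the clusters by long gaps of length $g=\kappa\ell-\delta$.

A point in a short gap can use radius $1/2$. For a point in a long gap, let $z\le g/2$ be its distance to the nearer cluster.

- If $z\le g-\tfrac12-\delta$, use radius $\ell$. The interval misses the short gap of the farther cluster, so it contains gap length at most $g+\delta=\kappa\ell$.
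- If $z\ge\delta/\kappa$, use radius $\ell+z$. The interval contains gap length at most $g+2\delta\le\kappa(\ell+z)$.

These cases cover the long gap when $\delta/\kappa\le g-\tfrac12-\delta$. For $\kappa>1/2$ this holds for small $\delta>0$, and for $\kappa=1$ it holds with $\delta=1/4$. Using (O1) and letting the number of clusters grow gives

$$C(\kappa)\ge\ell+g=1+\kappa(1+\delta).$$

*Part (d).* Cover a compact subset of $\{M\varphi>\rho\}$ by finitely many intervals on which $\varphi$ has average above $\rho$. An irredundant subcover has multiplicity $\chi\in\{1,2\}$ on its union $\Omega$. Thus

$$0\le\int_\Omega\chi\,(\varphi-\rho)\le\int_\Omega\big[2(1-\rho)\varphi-\rho(1-\varphi)\big]\le(2-\rho)\int\varphi-\rho|\Omega| .$$

This gives $C(\kappa)\le(2+\kappa)/(2-\kappa)$.

Melas [4, Corollary 1] proved that $\lambda\,|\{M\psi>\lambda\}|\le c_M\int\psi$ for every nonnegative $\psi\in L^1(\mathbb R)$ and every $\lambda>0$, and that $c_M$ is best possible. Hence $\rho\,C(\kappa)\le c_M$.

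Given $c'<c_M$, choose $\psi$ and $\lambda$ with $\lambda|\{M\psi>\lambda\}|>c'\int\psi$. By monotone convergence, $\psi$ may be taken bounded and compactly supported. For small $\rho$, the function $\varphi=\rho\psi/\lambda$ is admissible in (3) and gives $\rho\,C(\kappa)>c'$. This proves the limit. ∎
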